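\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sI}{\mathcal{I}}

\begin{document}

\title{Certificates of Infeasibility in Matrix Completion\\ with and without Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a complete matrix has rank above $r$, some $r+1$ of its rows and columns prove it. We ask how many are needed when the entries of an $n\times n$ matrix are missing at random, at a fixed rate, and the others are arbitrary. For exact entries, the answer is $\Theta(\log^r n)$. For entries given as intervals, with a tolerance of any fixed multiple $\lambda>2$ of the interval width, it is $\Theta(\log^{r+1}n)$ if $r\ge2$ and $\Theta(\log n)$ if $r=1$. In both models, the problem reduces in polynomial time to a submatrix of polylogarithmic size.
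\end{abstract}

\section{Motivation}

Mare\v{c}ek, Richt\'arik and Tak\'a\v{c} \cite{MRT} extended matrix completion to data that are known only up to intervals. For a target rank $r$ and a set $\sI$ of observed positions, the task is to find $Y$ with
\begin{equation}\label{eq:problem}
\operatorname{rank}(Y)\le r,\qquad \underline X_{ij}\le Y_{ij}\le \overline X_{ij},\quad (i,j)\in\sI .
\end{equation}
Their method applies coordinate descent to a penalty for the violated constraints. If it stalls, the penalty does not say whether the method is at fault or the constraints are inconsistent. In the latter case, one would like to exhibit a few rows and columns that already contradict rank $r$. For a complete matrix with exact entries, a non-zero minor does this. We ask what takes the place of that minor in \eqref{eq:problem}.

For exact entries and rank one, the obstructions are classical: apart from misplaced zeros, they are cycles in the bipartite graph $\sI$ \cite{CJRW,HHW}. For higher rank, most of the theory assumes that a completion exists and is incoherent \cite{CR} or generic \cite{KTT,PBN}. With arbitrary data and patterns, the problem is NP-hard already in rank three \cite{Peeters}. Parameterized algorithms are known over finite fields when a few rows and columns contain all the missing entries \cite{GKOS}.

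For intervals, Rubei \cite{Rubei} characterized feasibility in rank one, and Gillis and Shitov \cite{GS} proved that deciding it is NP-complete. Goreinov and Tyrtyshnikov \cite{GT} showed that $r$ rows and columns of a complete matrix yield an approximation whose largest error is within a factor $(r+1)^2$ of the best possible. Ivanov \cite{Ivanov} gave a local-to-global theorem for Chebyshev regression, which is a convex problem. We know of no earlier bound on the size of obstructions for random patterns and $r\ge2$, even with exact entries.

We determine this size up to constant factors. The data may be coherent, degenerate, and chosen after the pattern has been seen. Two examples explain the form of the result.

\subsection{Missing Entries}
The partial matrix
\[
\begin{pmatrix}1&1&*\\ *&1&1\\ -1&*&1\end{pmatrix}
\]
has no completion of rank one, because in a matrix of rank one the product of the entries along a cycle is a square. Deleting any row or column removes the obstruction. The same construction works on every chordless cycle, and a random pattern contains chordless cycles of length proportional to $\log n$. The size of a certificate must therefore grow with $n$.

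\subsection{Intervals}\label{sec:slack}
Now take any cycle in $\sI$, with or without chords. Put $[-3,-1]$ on one of its edges, $[1,3]$ on the others, and $[-1,1]$ on all remaining observed positions. Every submatrix that omits a vertex of the cycle has a solution of rank one with entries $\pm1$. Yet every matrix of rank one misses some interval by at least $1$, which is half the width. Small submatrices can thus be expected to decide \eqref{eq:problem} only up to a tolerance proportional to the width.

\section{The Problem}

An \emph{instance} consists of a pattern $\sI\subseteq[m]\times[n]$ and bounded intervals $B_{ij}=[\underline X_{ij},\overline X_{ij}]$ for $(i,j)\in\sI$. Its \emph{width} $w$ is the largest length of an interval. If $w=0$, the instance is \emph{exact}, and we write $B_{ij}=\{X_{ij}\}$. The \emph{violation} of a matrix $Y$ is $\max_{(i,j)\in\sI}\operatorname{dist}(Y_{ij},B_{ij})$.

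A \emph{window} is the restriction of the instance to a set $I\times J$, and its \emph{size} is $\max\{|I|,|J|\}$. It is \emph{feasible} if some real $I\times J$ matrix of rank at most $r$ satisfies all its constraints. We study two numbers attached to a pattern.
\begin{itemize}
\item $h_r(\sI)$ is the least $k$ such that every exact instance on $\sI$ whose windows of size at most $k$ are feasible is itself feasible.
\item $h_r^\lambda(\sI)$ is the least $k$ such that every instance on $\sI$ whose windows of size at most $k$ are feasible admits a matrix of rank at most $r$ with violation at most $\lambda w$.
\end{itemize}
Taking $w=0$ shows that $h_r\le h_r^\lambda$.

\begin{theorem}\label{thm:main}
Fix $r\ge1$ and $\lambda>2$. Put $\gamma=1$ if $r=1$, and $\gamma=r+1$ if $r\ge2$.
\begin{enumerate}
\item[(a)] Fix $0<p<1$, and let $\sI$ contain each position of $[n]\times[n]$ independently with probability $p$. With probability tending to one,
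\[
h_r(\sI)=\Theta(\log^r n),\qquad h_r^\lambda(\sI)=\Theta(\log^{\gamma}n).
\]
\item[(b)] Among all patterns, of any dimensions, with at most $d$ missing entries in each row, the largest values of $h_r$ and $h_r^\lambda$ are $\Theta(d^r)$ and $\Theta(d^{\gamma})$, respectively, as $d\to\infty$.
\end{enumerate}
The implied constants depend only on $r$, $\lambda$ and, in (a), on $p$.
\end{theorem}

The upper bounds use a single property of the pattern, with an integer parameter $s\ge1$ and a real parameter $0<\rho\le1$.

\begin{assumption}\label{as:spread}
Whenever $S_1,\dots,S_s$ are pairwise disjoint sets of rows and $T_1,\dots,T_s$ are pairwise disjoint sets of columns, each with at most $r+1$ elements and possibly empty, we have $S_a\times T_b\subseteq\sI$ for at least $\rho s^2$ pairs $(a,b)$.
\end{assumption}

This property passes to the transpose and to every window. In case (b), it holds with $s=2(r+1)d$ and $\rho=1/2$, since each $S_a$ has missing entries in at most $(r+1)d$ of the sets $T_b$.

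In case (a), put $\pi=p^{(r+1)^2}$. For fixed families, the $s^2$ events $S_a\times T_b\subseteq\sI$ are independent, and each has probability at least $\pi$. By Chernoff's inequality, fewer than $\pi s^2/2$ of them occur with probability at most $e^{-\pi s^2/8}$. There are at most $(n+1)^{2(r+1)s}$ choices of families. Hence Assumption~\ref{as:spread} holds with
\begin{equation}\label{eq:random}
\rho=\pi/2,\qquad s=\lceil16(r+2)\pi^{-1}\ln(n+1)\rceil,
\end{equation}
except with probability at most $(n+1)^{-2s}$.

\section{The Method}

Assumption~\ref{as:spread} is in force throughout this section. As in \cite{MRT}, we write a matrix of rank at most $r$ as $LR$, with rows $L_{i:}$ and columns $R_{:j}$ in $\R^r$. For fixed $R$, each constraint confines $L_{i:}$ to a convex set. By Helly's theorem, a row can be fitted as soon as every $r+1$ of its constraints can. We look for a few rows that represent all these small systems.

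Say that row $i$ \emph{sees} a set $T$ of columns if $\{i\}\times T\subseteq\sI$. A \emph{test} is a pair $(i,T)$ such that $i$ sees $T$ and $1\le|T|\le r+1$. Let
\[
B_{iT}=\prod_{j\in T}B_{ij},\qquad K_T=\operatorname{conv}\bigcup_{u\text{ sees }T}\big(B_{uT}\cup-B_{uT}\big).
\]
Fix $0<\theta<1$. Row $l$ \emph{covers} the test $(i,T)$ if $l$ sees $T$ and
\begin{equation}\label{eq:cover}
x-x'\in\theta K_T\quad\text{for some }x\in B_{iT},\ x'\in B_{lT}.
\end{equation}
A sequence of tests is \emph{fresh} if no test is covered by the row of an earlier one. A row covers its own tests, so the rows of a fresh sequence are distinct. Algorithm~\ref{alg} builds such a sequence greedily. Its constant $C_0$ comes from Lemma~\ref{lem:fresh}.

\begin{algorithm}[t]
\caption{Selection of Representative Rows}\label{alg}
\begin{algorithmic}[1]
\item[] Input: an instance and the parameters $r,s,\theta$
\item[] Output: an infeasible window, or a set of rows covering all tests
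\STATE $I\leftarrow\emptyset$, $U\leftarrow\emptyset$
\WHILE{some test $(i,T)$ is covered by no row of $I$}
\STATE $I\leftarrow I\cup\{i\}$, $U\leftarrow U\cup T$
\STATE if $|I|>C_0s^{r+1}$, stop and return the infeasible window $I\times U$
\ENDWHILE
\STATE return $I$
\end{algorithmic}
\end{algorithm}

\subsection{Row Selection}

We use two standard facts. First, let $K$ be a compact convex set of dimension at most $e$, symmetric about the origin. By comparing volumes, a set of points of $K$ with no difference of two members in $\theta K$ has at most $(1+2/\theta)^e$ members. Consequently, $K$ splits into at most $(1+4/\theta)^e$ parts within which all differences lie in $\theta K$.

Second, a \emph{sunflower} is a family of distinct sets whose pairwise intersections all equal one set, its \emph{core}. Erd\H{o}s and Rado \cite{ER} proved that any family of more than $e!\,(\kappa-1)^e$ distinct sets of size $e$ contains a sunflower with $\kappa$ members.

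The next proof also removes bases repeatedly, in the manner of the peeling of coresets in \cite{AHY}.

\begin{lemma}\label{lem:fresh}
Let $(i_1,T_1),\dots,(i_k,T_k)$ be fresh, and suppose that the window $\{i_1,\dots,i_k\}\times\bigcup_tT_t$ is feasible. Put $N=\lceil(1+4r/\theta)^r\rceil$ and $\kappa=(r+2N)s$. There is a constant $C_0=C_0(r,\theta)$ such that:
\begin{enumerate}
\item[(a)] no $\kappa$ of the sets $T_t$ form a sunflower;
\item[(b)] $k\le C_0s^{r+1}$;
\item[(c)] $k\le C_0s^r$ if all the sets $T_t$ have a column in common.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $LR$ solve the window. Suppose that the sets of $\kappa$ tests form a sunflower with core $Z$, and consider only the rows of these tests. All of them see $Z$.

Choose a set $S_1$ of these rows whose vectors $L_{u:}$ form a basis of maximum volume for the span of all $\kappa$ vectors. By Cramer's rule, each of the other vectors is a combination of this basis with coefficients in $[-1,1]$. Remove $S_1$ and repeat among the remaining rows, until disjoint sets $S_1,\dots,S_s$ of size at most $r$ have been removed. At least $2Ns$ rows remain. Let $D$ be the convex hull of their vectors and the negatives of these vectors. For every $a$,
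\begin{equation}\label{eq:basis}
D\subseteq\Big\{\sum_{u\in S_a}c_uL_{u:}\;:\;\sum_u|c_u|\le r\Big\}.
\end{equation}

Split $D$ into at most $N$ parts within which differences lie in $(\theta/r)D$. One part contains the vectors of $2s$ remaining rows, say those of the tests $t_1<\dots<t_{2s}$. Apply Assumption~\ref{as:spread} to the row sets $S_a\cup\{i_{t_a}\}$ and the column sets $T_{t_{s+b}}\setminus Z$, where $a,b\in[s]$. Some pair $(a,b)$ is fully observed. Write $l=i_{t_a}$, and let $(i,T)$ be test number $t_{s+b}$.

Every row of $S_a\cup\{l\}$ sees both $T\setminus Z$ and $Z$, and hence sees $T$. By \eqref{eq:basis},
\[
L_{i:}R_{:T}-L_{l:}R_{:T}=\sum_{u\in S_a}c_uL_{u:}R_{:T}\quad\text{with}\quad\sum_u|c_u|\le\theta .
\]
Since $L_{u:}R_{:T}\in B_{uT}$ for all $u\in S_a\cup\{l,i\}$, this gives \eqref{eq:cover}. So the earlier row $l$ covers $(i,T)$, a contradiction. This proves (a).

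If several tests have the same set $T$, choose one point from each of their boxes. These points lie in $K_T$, and by freshness no two differ by an element of $\theta K_T$. Each set therefore occurs at most $(1+2/\theta)^{r+1}$ times. By (a), there are at most $\sum_{e\le r+1}e!\,\kappa^e$ distinct sets, which gives (b). For (c), delete the common column before applying the sunflower lemma. The sum then stops at $e=r$.
\end{proof}

\subsection{Row and Column Extension}

\begin{lemma}\label{lem:extend}
Let $R\in\R^{r\times n}$, and suppose that vectors $L_{l:}$, $l\in I$, satisfy the constraints of their rows within $\sigma$. Let $T$ be such that every test $(i,T)$ is covered by a row of $I$. Then, for each such test, some $\ell\in\R^r$ satisfies
\[
\operatorname{dist}(\ell R_{:j},B_{ij})\le\tau(\sigma):=\frac{\sigma+(1+\theta)w}{1-\theta}\qquad\text{for all }j\in T.
\]
\end{lemma}

\begin{proof}
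Let $f\in\R^T$ satisfy $R_{:T}f=0$ and $\|f\|_1=1$. Put
\[
M_f=\max_{u\text{ sees }T}\ \min_{x\in B_{uT}}|xf| .
\]
The value $xf$ varies by at most $w$ on each box, so $|xf|\le M_f+w$ on $K_T$. If $l\in I$ sees $T$, then every $x'\in B_{lT}$ is within $\sigma+w$ of $L_{l:}R_{:T}$ in the maximum norm, so $|x'f|\le\sigma+w$. Applying \eqref{eq:cover} to a row that attains $M_f$ gives
\[
M_f\le\sigma+w+\theta(M_f+w),
\]
that is, $M_f\le\tau(\sigma)$.

If the box $B_{iT}+[-\tau(\sigma),\tau(\sigma)]^T$ were disjoint from the row space of $R_{:T}$, a strictly separating functional would give such an $f$ with $M_f>\tau(\sigma)$.
\end{proof}

\begin{theorem}\label{thm:interval}
For every $\lambda>2$, we have $h_r^\lambda(\sI)\le C(r,\lambda)\,s^{r+1}$.
\end{theorem}

\begin{proof}
Choose a rational $\theta$ with $(1+\theta)(2-\theta)/(1-\theta)^2\le\lambda$. Suppose that all windows of size at most $(r+1)(C_0s^{r+1}+1)$ are feasible. By Lemma~\ref{lem:fresh}(b), a window returned in Step 4 would be infeasible, so Algorithm~\ref{alg} returns a set $I$ of at most $C_0s^{r+1}$ rows. Run it again on the transpose of the window $I\times[n]$, regarded as an instance in its own right. This gives a set $J$ of at most $C_0s^{r+1}$ columns.

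Take a solution of $I\times J$ and fix its left factor. Lemma~\ref{lem:extend}, transposed, and Helly's theorem supply a vector $R_{:j}$ for every column, with violation at most $\tau(0)$ on $I\times[n]$. Now fix $R$. The same two results supply a vector $L_{i:}$ for every row, with violation at most
\[
\tau(\tau(0))=\frac{(1+\theta)(2-\theta)}{(1-\theta)^2}\,w\le\lambda w.\qedhere
\]
\end{proof}

The applications in \cite{MRT} also confine the missing entries to a known range. The method can preserve that range exactly.

\begin{corollary}
Let all intervals lie in $[0,M]$, and let $0<\theta<1$. Suppose that every window of size at most $(r+1)(C_0s^{r+1}+1)$ has a solution with all entries, observed or not, in $[0,M]$. Then some matrix in $[0,M]^{m\times n}$ of rank at most $r$ has violation at most $2w+2\theta M$.
\end{corollary}

\begin{proof}
We may assume $\sI\ne\emptyset$. Select $I$ and $J$ as above. Here $K_T\subseteq[-M,M]^T$. So if $l$ covers $(i,T)$ and row $l$ is fitted within $\sigma$, then $L_{l:}$ itself satisfies the test $(i,T)$ within $\sigma+w+\theta M$. We may therefore apply Helly's theorem inside $\operatorname{conv}\{L_{l:}:l\in I\}$, and likewise for the columns. After both extensions, every entry is a convex combination of entries of the solution of $I\times J$.
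\end{proof}

\subsection{Equality Constraints}

Exact data allow us to save a factor of $s$. The first case below uses the linear independence argument familiar from critical hypergraphs \cite{Lovasz} and from the sparsification of constraint systems \cite{JP}.

\begin{theorem}\label{thm:exact}
We have $h_r(\sI)\le C(r)\,s^r/\rho$.
\end{theorem}

\begin{proof}
Take an infeasible exact instance and replace it by an infeasible window $I\times J$ that is minimal under inclusion. By symmetry, it suffices to bound $|I|$.

For each $i\in I$, fix the right factor $R^{(i)}\in\R^{r\times J}$ of a solution of $(I\setminus\{i\})\times J$. Call a set $T$ seen by $i$ a \emph{conflict} of $i$ if $X_{iT}$ is not in the row space of $R^{(i)}_{:T}$. Equivalently, the vectors
\[
v^{(i)}_j=(R^{(i)}_{:j},X_{ij})\in\R^{r+1},\qquad j\in T,
\]
have $(0,\dots,0,1)$ in their span. For a conflict $T$, there is thus a vector $f$ in the kernel of $R^{(i)}_{:T}$ with
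\begin{equation}\label{eq:dual}
X_{iT}f=1,\qquad X_{lT}f=0\quad\text{for every row }l\ne i\text{ that sees }T .
\end{equation}
The set of all columns seen by $i$ is a conflict, since the instance is infeasible. Choose a minimal conflict $T_i$. Its vectors $v_j^{(i)}$ are linearly independent, so $1\le|T_i|\le r+1$.

\emph{Case 1: $|J|<s$.} By \eqref{eq:dual}, the rows with a given value $T_i=T$ have linearly independent vectors $X_{iT}$. Hence at most $rs^r$ rows have $|T_i|\le r$. For each of the other rows, consider the polynomial
\[
\phi_i(R)=\det\begin{pmatrix}R_{:T_i}\\ X_{iT_i}\end{pmatrix},\qquad R\in\R^{r\times J}.
\]
We have $\phi_i(R^{(i)})\ne0$, and $\phi_i(R^{(l)})=0$ for $l\ne i$. So these polynomials are linearly independent. They lie in the span of the $r\times r$ minors of $R$, so there are at most $s^r$ of them. Altogether, $|I|\le(r+1)s^r$.

\emph{Case 2: $|J|\ge s$.} We may assume $|I|\ge s$. Averaging Assumption~\ref{as:spread} over families of singletons shows that some column $j$ is seen by at least $\rho|I|$ rows.

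Let $i$ be one of these rows. If $v_j^{(i)}=0$, then every observed entry of column $j$ vanishes, and a solution of $I\times(J\setminus\{j\})$ extends by a zero column. This is impossible, so $v_j^{(i)}\ne0$. It follows that $i$ has a conflict $T_i'$ containing $j$, of size at most $r+1$. Indeed, if $|T_i|\le r$, we add $j$ to $T_i$. Otherwise $T_i$ indexes a basis of $\R^{r+1}$, and we exchange $v_j^{(i)}$ into this basis.

Take $\theta=1/2$ and $T=T_i'$. The functional $f$ in \eqref{eq:dual} is bounded by $1$ on $K_T$, whereas $(X_{iT}-X_{lT})f=1$ for every other row $l$ that sees $T$. So no other row covers $(i,T_i')$, and these tests are fresh in any order. After one of them is dropped, their window is feasible by minimality. Lemma~\ref{lem:fresh}(c) gives $\rho|I|-1\le C_0s^r$.
\end{proof}

\subsection{Rank One}

In rank one, signs and magnitudes can be treated separately, as in \cite{GS,Rubei}. This saves the factor of $s$ for intervals as well.

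\begin{theorem}\label{thm:one}
For every $\lambda>2$, we have $h_1^\lambda(\sI)\le C(\lambda)\,s/\rho$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exact}, we may assume $w>0$. Choose $\theta$ with $(2+\theta)/(1-\theta)\le\lambda$. Let $\kappa$ be as in Lemma~\ref{lem:fresh}, and suppose that all windows of size at most $5\kappa$ are feasible.

Build a maximal fresh sequence whose column sets are pairwise disjoint. Such sets form a sunflower, so Lemma~\ref{lem:fresh}(a) shows that the sequence never reaches length $\kappa$. Let $I$ be its set of rows and $J$ the union of its column sets. Every test that avoids $J$ is covered by a row of $I$.

Form an auxiliary instance from the rows of $I$ and one new row for each test that meets $J$. A new row carries only the one or two intervals of its test. On a cycle of the auxiliary pattern, each row belongs to $I$ or is next to a column of $J$. A cycle thus has at most $|I|+2|J|\le5\kappa$ rows, and equally many columns. Its constraints come from a feasible window, so they have a solution of rank one.

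We now solve the auxiliary instance within $w$. An interval $B_{ij}$ that does not contain zero prescribes the sign of $L_iR_j$. These signs are consistent around every cycle, so they can be realized by signs of rows and columns. For the magnitudes, require
\[
|L_i||R_j|\in\{|x|:x\in B_{ij}\}\ \text{ if }0\notin B_{ij},\qquad |L_i||R_j|\le w\ \text{ if }0\in B_{ij}.
\]
These conditions can be met on each edge and on each cycle. They can be met there with positive magnitudes, because a zero magnitude occurs only in conditions of the second kind and can be increased slightly. In the variables $\log|L_i|$ and $-\log|R_j|$, they are difference constraints without a negative cycle, so they have a common solution. The resulting matrix has violation at most $w$.

With this $R$, every test that meets $J$ can be satisfied within $w$. By Lemma~\ref{lem:extend}, every other test can be satisfied within $\tau(w)\le\lambda w$. Helly's theorem completes the proof.
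\end{proof}

\section{Lower Bounds and a Discussion}

We construct instances with $O(t)$ columns in which $t^q$ rows are all needed for a contradiction. The columns form $q$ groups, and auxiliary rows force each group to contain a special column. For each way of picking one column per group, a further row forbids all the picked columns to be special. This plan resembles Toft's construction of dense critical graphs \cite{Toft}. The task is to realize it in rank $r$, with $q=r$ for equalities and $q=r+1$ for intervals.

\subsection{The Template}

Let $r\ge2$. For each of $q$ groups $g$, we are given an interval $B_g$ and two linearly independent vectors $P_g,Q_g\in\R^r$. Complete them to a basis by $W_{g,1},\dots,W_{g,r-2}$.

The template has $r$ \emph{frame} columns. Each group has the further columns listed below, where we drop the index $g$. Each is assigned a point or a line in $\R^r$.
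\begin{center}
\begin{tabular}{ll}
Column & Assigned set\\ \hline
$x_1,\dots,x_t$ & $P+\R(Q-P)$\\
$y_0$ & $\{P\}$\\
$y_1,\dots,y_{t-1}$ & $P+\R Q$\\
$y_t$ & $\{P+Q\}$\\
$z_e$, $1\le e\le r-2$ & $\{W_e\}$
\end{tabular}
\end{center}
There are four kinds of rows. Entries that are not mentioned are missing.
\begin{enumerate}
\item There are $r$ rows that carry the identity matrix on the frame.
\item The set assigned to a column $j$ is defined by at most $r$ equations $\alpha\xi=\beta$ in $\xi\in\R^r$. For each equation, one row carries $\alpha$ on the frame and $\beta$ in column $j$.
\item For each group and each $a\in[t]$, a \emph{link row} carries $1$ in the columns $y_{a-1},x_a,y_a$, and $0$ in the columns $z_e$ of that group.
\item For each $(a_g)\in[t]^q$, a \emph{transversal row} carries $B_g$ in column $x_{g,a_g}$, for every $g$.
\end{enumerate}
We call the rows of the first three kinds \emph{auxiliary}.

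\begin{lemma}\label{lem:local}
Suppose that for every choice of $V_g\in\{P_g,Q_g\}$, other than $V_g=P_g$ for all $g$, some $\ell\in\R^r$ satisfies $\ell V_g\in B_g$ for all $g$. Then every window of the template with fewer than $t^q$ rows is feasible.
\end{lemma}

\begin{proof}
Such a window omits some transversal row $(a_g)$. Let $R$ be the identity on the frame. In group $g$, give $x_{a_g}$ the vector $P$, and give the other $x_a$ the vector $Q$. Give $y_a$ the vector $P$ for $a<a_g$ and $P+Q$ for $a\ge a_g$. Give $z_e$ the vector $W_e$.

Rows of the first two kinds can then be fitted. On the three columns where a link row carries $1$, exactly two of $P,Q,P+Q$ occur. Together with the $W_e$ they form a basis, so the link row can be fitted. Every remaining transversal row meets at least one vector $Q_g$, so it can be fitted by hypothesis.
\end{proof}

Since the tolerance applies to every constraint, we need a converse that survives small errors.

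\begin{lemma}\label{lem:select}
Consider a sequence of matrices of rank at most $r$ whose errors on the auxiliary rows tend to zero. Eventually each has a unique factorization $LR$ with $R$ equal to the identity on the frame. Along a subsequence, each group has a column $x_{g,a_g}$ whose vector in $R$ tends to $P_g$.
\end{lemma}

\begin{proof}
The rows of the first kind make the frame columns independent, eventually. These columns then span the column space and form $L$. In particular, $L_{i:}\to\alpha$ in a row of the second kind.

The other vectors may be unbounded, so we normalize them. Pass to a subsequence along which, for every column $j$ and every link row $i$,
\[
\frac{(R_{:j},1)}{\|(R_{:j},1)\|}\to(u_j,\eta_j),\qquad \frac{(L_{i:},1)}{\|(L_{i:},1)\|}\to(v_i,c_i).
\]
All these limits are unit vectors. A row of the second kind gives $\alpha u_j=\beta\eta_j$. A link row carrying the value $b$ in column $j$ gives $v_iu_j=b\,c_i\eta_j$. Note also that if $u_j=\eta_jA$ for some vector $A$, then $\eta_j>0$ and $R_{:j}\to A$. This applies to every column whose assigned set is a point.

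Fix a group. The rows of the second kind give $u_{y_a}=\eta_{y_a}P+\zeta_aQ$, with $\zeta_0=0$ and $\zeta_t\ne0$. Let $a$ be the first index with $\zeta_a\ne0$, and let $(v,c)$ be the limit for link row $a$. Column $y_{a-1}$ gives $vP=c$. Column $y_a$ then gives $vQ=0$, and the columns $z_e$ give $vW_e=0$. If $c$ were zero, $v$ would vanish on a basis and $(v,c)$ would be zero. Hence $c\ne0$.

Finally, write $u_{x_a}=\eta_{x_a}P+\zeta(Q-P)$. The equation $vu_{x_a}=c\,\eta_{x_a}$ reduces to $\zeta c=0$. Thus $\zeta=0$ and $R_{:x_a}\to P$.
\end{proof}

\subsection{Equalities}\label{sec:lowexact}

Let $e_1,\dots,e_r$ be the standard basis. Take $q=r$ groups, with
\[
P_g=e_g\ \ (g<r),\qquad P_r=-(e_1+\dots+e_{r-1}),\qquad Q_g=e_r,\qquad B_g=\{1\}.
\]
Any proper subset of the $P_g$, together with $e_r$, is linearly independent. Lemma~\ref{lem:local} therefore applies, and all windows of size less than $t^r$ are feasible.

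Suppose that the whole template had a solution. Lemma~\ref{lem:select}, applied to a constant sequence, gives a transversal row whose columns have the vectors $P_1,\dots,P_r$. These vectors sum to zero, whereas the entries of that row sum to $r$. So the template is infeasible.

For $r=1$, we use the cycle from Section 1 as the template. Row $a$ sees the columns $a$ and $a+1$ modulo $t$, and all observed entries equal $1$ except for a single $-1$. This instance is infeasible, and it becomes feasible when any row is deleted.

\subsection{Intervals}\label{sec:lowinterval}

Let $r\ge2$ and $0<\delta<1$. Take $q=r+1$ groups, indexed by $0,\dots,r$ modulo $r+1$. Put $b_0=\delta$ and $b_g=1$ for $g\ge1$, and let
\[
P_0=-(e_1+\dots+e_r),\qquad P_g=e_g\ \ (g\ge1),\qquad Q_g=\frac{b_g}{b_{g-1}}P_{g-1},
\]
\[
B_0=[-r\delta,\delta],\qquad B_g=\{1\}\ \ (g\ge1).
\]
Any $r$ of the $P_g$ are linearly independent. Since $r\ge2$, so are $P_g$ and $Q_g$. The width is $w=(r+1)\delta$.

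We check the hypothesis of Lemma~\ref{lem:local}. Let $E_g$ denote the equation $\ell P_g=b_g$. Any $r$ of these equations have a common solution. The equation $\ell V_g=b_g$ is $E_g$ if $V_g=P_g$, and it is equivalent to $E_{g-1}$ if $V_g=Q_g$.

If both kinds of vector occur, some $g$ has $V_g=Q_g$ and $V_{g+1}=P_{g+1}$. Then $E_g$ is not required, and we can achieve $\ell V_{g'}=b_{g'}\in B_{g'}$ for all $g'$. If $V_g=Q_g$ for all $g$, solve $E_0,\dots,E_{r-1}$. This fits the groups $1,\dots,r$, and
\[
\ell Q_0=\delta\,\ell P_r=-\delta(\delta+r-1)\in B_0 .
\]
This is the only place where an interval of positive length is used. We conclude that all windows of size less than $t^{r+1}$ are feasible.

Now multiply the data in the auxiliary rows by $\Gamma>0$. This changes neither the width nor the feasibility of any window. Given $\lambda>0$, fix $\delta$ so small that
\begin{equation}\label{eq:gap}
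r-r\delta-(r+1)\lambda w>0 .
\end{equation}
Suppose that for every $\Gamma$ some matrix of rank at most $r$ has violation at most $\lambda w$. Divide its auxiliary rows by $\Gamma$ and let $\Gamma\to\infty$. By Lemma~\ref{lem:select}, along a subsequence, the column vectors of some transversal row $i$ tend to $P_0,\dots,P_r$.

The $r+1$ observed entries of this row stay bounded, and $P_1,\dots,P_r$ is a basis, so $L_{i:}$ stays bounded. Since $\sum_gP_g=0$, the sum of these entries tends to zero. But that sum is at least the left side of \eqref{eq:gap}, a contradiction. Hence, for some $\Gamma$, every matrix of rank at most $r$ has violation above $\lambda w$.

\subsection{Placing the Templates in a Pattern}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorems~\ref{thm:interval}, \ref{thm:exact} and \ref{thm:one}, with the values of $s$ and $\rho$ found in Section 2. For $r=1$, the lower bound on $h_1^\lambda$ follows from that on $h_1$.

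Each template of Sections~\ref{sec:lowexact} and \ref{sec:lowinterval} has $n'\le C(r)t$ columns and $O(t^{r+1})$ rows. Taking $t=\lfloor d/C(r)\rfloor$ proves the lower bounds in (b).

For (a), take $t=\lfloor c\log n\rfloor$, with $c=c(r,p)>0$ so small that $\min\{p,1-p\}^{n'}\ge n^{-1/4}$. For each subset of the first $n'$ columns, the expected number of rows that see exactly this subset among those columns is at least $n^{3/4}$. There are at most $n^{1/4}$ subsets. By Chernoff's inequality, with probability tending to one, each subset is realized by at least $\sqrt n$ rows.

We can then place the template on the first $n'$ columns and on distinct rows with the required observed positions. Set all other observed entries to zero. A solution of a window of the template extends by zero rows and columns, so all windows of size less than $t^q$ are feasible, where $q=r$ or $q=r+1$ as appropriate. A matrix of rank at most $r$ restricts to the template without any increase in violation. Thus $h_r(\sI)\ge t^r$, and $h_r^\lambda(\sI)\ge t^{r+1}$ for $r\ge2$.
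\end{proof}

The lower bound also holds when all intervals must have the same length, as in the constraints $|Y_{ij}-X_{ij}|\le\Delta$ of \cite{MRT}. Carry out the construction with $\lambda+1$ in place of $\lambda$, and then enlarge every interval to length $w$. Feasible windows stay feasible, and no violation falls by more than $w$.

\subsection{The Run-Time}

\begin{corollary}
Fix $r$, $p$ and $\lambda>2$, and let $\sI\subseteq[n]\times[n]$ satisfy Assumption~\ref{as:spread} with the parameters \eqref{eq:random}. Given any rational instance on $\sI$, one can find in polynomial time a window of size $O(\log^{r+1}n)$ with the following property: if the window is feasible, then some $n\times n$ matrix of rank at most $r$ has violation at most $\lambda w$. Feasibility of the window can be decided in time $\exp(O(\log^{r+1}n\,\log\log n))$, times a polynomial in the length of the input. In particular, exact completion in fixed rank is decidable in quasi-polynomial time on these patterns.
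\end{corollary}

\begin{proof}
There are at most $n^{r+2}$ tests. The set $K_T$ is the convex hull of at most $2^{r+2}n$ rational points, so \eqref{eq:cover} is a linear program. Both runs of Algorithm~\ref{alg} in the proof of Theorem~\ref{thm:interval} therefore take polynomial time. Output an infeasible window if either run returns one, and $I\times J$ otherwise.

Feasibility of a window of size $k$ is a system of $O(k^2)$ quadratic inequalities in $O(k)$ real variables. By \cite{Renegar}, it can be decided in time $k^{O(k)}$, times a polynomial in the bit length.
\end{proof}

\section{Conclusions}

On a random pattern of fixed density, an infeasible exact instance always contains an infeasible window of size $O(\log^r n)$, and this order cannot be lowered. From rank two onwards, intervals cost exactly one more factor of $\log n$, whatever fixed tolerance above two widths is allowed. The constants grow quickly with $r$, so the results are structural and do not give a practical solver. Several questions remain:

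\begin{itemize}
\item Sparse patterns: The upper bounds remain valid when $p$ tends to zero, with $s$ and $\rho$ as in \eqref{eq:random}. We have not determined the correct dependence on $p$.

\item Bounded data: The instances of Section~\ref{sec:lowinterval} have entries that are very large compared with the width. We do not know the exponent when the ratio $M/w$ of range to width is fixed, as it is for ratings.

\item Polynomial time: The lower bounds concern the size of windows. They do not rule out a polynomial-time algorithm for arbitrary exact data on a random pattern.
\end{itemize}

\end{document}
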